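# Online SONET Network Design and the Price of Polynomial Time

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the SONET edge-partition problem, with $n$ nodes and ring capacity $C$, when demands arrive one at a time and must be assigned at once. In random order, we obtain a competitive ratio $O(\ln n)$ for every $C$. The best ratio is $\Theta(\min\{\sqrt C,\ln n/\ln\ln n\})$ when $C\le\exp((\ln n)^{1-\varepsilon})$ for a fixed $\varepsilon>0$. In any order fixed in advance, we obtain an expected cost $n(\rho\ln n)^{O(1)}$ whenever some design uses at most $\rho$ multiplexers per node. These algorithms are randomized and do not run in polynomial time. Assuming the planted dense subgraph conjecture, no polynomial algorithm, even offline, finds a design within a factor $n^{0.133}$ of the optimum on all instances, when $C$ is part of the input.

**key-words:** set-covering, online algorithms, inapproximability, telecommunication networks.

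## Introduction

In a SONET network, demands are grouped into *rings*. A ring carries at most $C$ unit demands and needs one add-drop multiplexer (ADM) at each node where one of them ends. Minimizing the number of ADMs thus amounts to partitioning the edges of a graph into classes of at most $C$ edges, with the smallest total number of nodes. This problem is known as ADRL, $k$-Edge Partition, or traffic grooming on a unidirectional ring. It also models the placement of a stream of edges on machines [5].

Linear-time algorithms achieve a ratio $O(\sqrt C)$ [10]. Brauner and Lemaire [6] show that Chvátal's greedy algorithm [8] achieves $\frac12\ln C+O(1)$. This better guarantee uses two resources: all demands are known in advance, and each step solves an NP-hard sub-problem. Amini, Pérennes and Sau [2] give a polynomial $O(n^{1/3}\ln^2 n)$-approximation for traffic grooming on a ring. They conjecture that some ratio $n^\delta$ is out of reach when the capacity is part of the input.

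Here we ask what each resource is worth when $C$ is large.

- With unlimited computation, not knowing the demands costs a factor $O(\ln n)$ if they arrive in random order. We find the exact order of this factor for $C\le\exp((\ln n)^{1-\varepsilon})$ (section 2).
- With unlimited computation and any order fixed in advance, the factor remains polylogarithmic on graphs without isolated nodes that have a design with polylogarithmically many ADMs at every node (section 3).
- Under the planted dense subgraph conjecture, polynomial time costs a factor $n^\delta$ for every $\delta<1-\sqrt3/2$. This proves the conjecture of [2] under that assumption (section 4).

We know of no earlier polylogarithmic online guarantee for large capacities. The general bounds for online set-covering [1, 11] contain the logarithm of the number of columns. Here it can be of order $C\ln n$, which exceeds the trivial ratio $\sqrt{2C}$.

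Our random-order algorithm is a variant of LearnOrCover, due to Gupta, Kehne and Levin [11, 12], and the covering half of its analysis is theirs. We change the learning half, using a description-length prior [4] and a Winnow-type update [15]. In arbitrary order, we combine the minimax principle with posterior means, as Kesselheim et al. [13] do for other problems. The potential comes from matrix learning [16]. The new ingredient there is a rule that turns the changing posterior into rings. The hardness proof hides a given instance among self-generated ones, a familiar device in cryptography.

## 1 An online Set-Covering problem

Let $G=(V,E)$ be a simple graph with $n$ nodes and $m\ge1$ edges. We may assume $C\le n^2$. A *design* is a partition of $E$ into rings of at most $C$ edges. Its cost is the sum of the numbers of nodes of its rings, and OPT is the minimum cost.

A ring with $v$ nodes satisfies $v\le2C$ and has at most $\min\{C,v^2/2\}\le v\sqrt{C/2}$ edges. Hence every design has cost at most

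$$2m\le\sqrt{2C}\cdot\mathrm{OPT}.\tag{1}$$

Let $T(e)$ be the node set of the ring of $e$ in some design. Since a ring has at most $C$ edges,

$$\sum_{e\in E}\frac{|T(e)|}{C}\le\text{cost of the design}.\tag{2}$$

An online algorithm knows $V$ and $C$. It receives the edges one by one, and puts each of them irrevocably in a new ring or in a ring that is not full. The graph is fixed before the algorithm starts. The order is either uniformly random or also fixed in advance. The *competitive ratio* is the worst ratio of the expected cost to OPT.

Our algorithms cover the edges with sets of nodes, which we call *templates*. A template may grow with time. It may receive any edge whose two ends it contains, and it packs these edges into rings, filling one ring before opening the next.

**Lemma 1 :**
*A template whose final node set is $T$, and which receives $m_T$ edges, costs at most $|T|+m_T|T|/C$.* ∘

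**proof :**
It opens $\lceil m_T/C\rceil$ rings, each with at most $|T|$ nodes. □

## 2 Performance in random order

**Theorem 1 :**
*For every $\lambda\ge8$, there is a randomized online algorithm, with no bound on its running time, whose competitive ratio in random order is*

$$O\!\left(\frac{\ln n}{\ln\lambda}+\lambda\ln(2C)\right).$$

*In particular, the ratio $O(\ln n)$ is achievable for every $C$.* ∘

**Theorem 2 :**
*Let $n$ be large enough, let $C\le n^{1/3}$, and let*

$$d=\left\lfloor\min\left\{\sqrt C,\ \frac{\ln n}{20\ln\ln n}\right\}\right\rfloor.$$

*Every randomized online algorithm has competitive ratio at least $d/8$ in random order.* ∘

The two bounds meet on a wide range of capacities:

**Corollary 1 :**
*Fix $0<\varepsilon<1$. For $C\le\exp((\ln n)^{1-\varepsilon})$, the best competitive ratio in random order is $\Theta(\min\{\sqrt C,\ln n/\ln\ln n\})$.* ∘

We start with the algorithm. It uses a budget $B\ge2$, and its templates never grow. It keeps a weight $w_T$ for every $T\subseteq V$ with $|T|\ge2$, subject to

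$$\sum_T|T|\,w_T\le B.\tag{3}$$

Initially $w_T=n^{-|T|}$, and the left-hand side is at most $\sum_{s\ge2}s/s!<2$.

At any time, the *price* $\kappa(e)$ of a pair $e$ is the minimum of $2$ and of the values $|T|/C$ over the templates $T\supseteq e$. The sets that would halve this price form the family

$$\mathcal T(e)=\{T\supseteq e:\ |T|/C\le\kappa(e)/2\}.$$

The pair $e$ is *heavy* if $\sum_{T\in\mathcal T(e)}w_T\ge1/\lambda$, and *light* otherwise.

When an edge $e$ arrives, we evaluate $\kappa=\kappa(e)$, the family $\mathcal T(e)$ and the type of $e$. Then we perform three steps.

1. **Assign.** If $\kappa=2$, give $e$ its own ring. Otherwise give it to a smallest template containing it.
2. **Cover.** Open each set $T$ as a template with probability $\kappa w_T/B$, independently.
3. **Learn.** If $e$ is light, multiply $w_T$ by $\lambda^{\kappa/2}$ for all $T\in\mathcal T(e)$. If (3) then fails, multiply every $w_T$ by $\exp(-\mu|T|)$, where $\mu>0$ gives equality in (3).

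By (3), the probabilities in step 2 are at most 1, and the opened sets have expected total size at most $\kappa$. Let $P$ be the sum of the prices of the edges on arrival. By lemma 1, the expected cost is at most $2\,\mathbb E[P]$. The next two lemmas bound the light and heavy parts of $P$.

**Lemma 2 :**
*If $B\ge\mathrm{OPT}$, then in any order the light edges contribute at most $4B+8B\ln n/\ln\lambda$ to $P$.* ∘

**proof :**
Let $\mathcal F$ be the family of distinct node sets of the rings of an optimal design. Let $\kappa^*(e)=|T(e)|/C$ for this design. Define

$$\Psi=\sum_Tw_T-\sum_{T\in\mathcal F}(1+\ln w_T).$$

Since $w\ge1+\ln w$, we always have $\Psi\ge0$. Initially $\Psi\le1+\mathrm{OPT}\ln n\le2B\ln n$.

Consider the multiplication performed for a light edge $e$. As $\kappa/2\le1$, convexity gives $\lambda^{\kappa/2}-1\le\lambda\kappa/2$. So the first sum increases by at most $\kappa/2$.

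If $\kappa\ge2\kappa^*(e)$, then $T(e)\in\mathcal T(e)$, and the second sum increases by at least $(\kappa/2)\ln\lambda$. In all cases it increases by at least $(\kappa/2-\kappa^*(e))\ln\lambda$. Since $\ln\lambda\ge2$, the change of $\Psi$ is at most

$$-\left(\frac\kappa4-\kappa^*(e)\right)\ln\lambda.$$

The rescaling does not increase $\Psi$. Indeed, if the weights are multiplied by $\exp(-x|T|)$, then for $0\le x\le\mu$ the derivative of $\Psi$ in $x$ is

$$\sum_{T\in\mathcal F}|T|-\sum_T|T|\,w_T\exp(-x|T|)\le\mathrm{OPT}-B\le0.$$

We conclude by summing over the light edges, with $\sum_e\kappa^*(e)\le B$ from (2). □

**Lemma 3 :**
*If $B\ge\mathrm{OPT}$ and the order is random, the heavy edges contribute at most $B+8\lambda B\ln(1+\sqrt{2C})$ to $\mathbb E[P]$.* ∘

**proof :**
Condition on the history before an arrival. Suppose that $r$ edges remain, that their current prices sum to $K$, and that the heavy ones account for $H$ of this sum. The next edge is uniform among them. Its expected price is $K/r$, and its expected contribution to the heavy part of $P$ is $H/r$.

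Suppose that it has price $\kappa$. For each remaining heavy edge $f$, step 2 opens a set of $\mathcal T(f)$ with probability at least

$$1-\exp\left(-\frac{\kappa}{\lambda B}\right)\ge\frac{\kappa}{2\lambda B}.$$

This at least halves the price of $f$. No price ever increases, so the next value $K'$ of $K$ satisfies

$$\mathbb E[K-K']\ge\frac Kr\cdot\frac{H}{4\lambda B}.$$

As long as $K\ge B$, concavity of the logarithm gives

$$\mathbb E[\ln(B+K)-\ln(B+K')]\ge\frac{\mathbb E[K-K']}{B+K}\ge\frac1{8\lambda B}\cdot\frac Hr.$$

Initially $K=2m\le\sqrt{2C}\,B$, by (1). So $\ln(B+K)$ decreases by at most $\ln(1+\sqrt{2C})$ in total. Once $K<B$, all later prices sum to less than $B$. □

We can now finish the proof of theorem 1. If $B\ge\mathrm{OPT}$, the two lemmas give $\mathbb E[P]\le\Gamma B$, where

$$\Gamma=5+\frac{8\ln n}{\ln\lambda}+8\lambda\ln(1+\sqrt{2C}).$$

Since OPT is unknown, we run the algorithm in stages, with $B=2,4,8,\dots$. Each stage starts afresh and is abandoned as soon as its prices sum to more than $4\Gamma B$. This sum never exceeds $5\Gamma B$. So a stage, once started, has expected cost at most $10\Gamma B$.

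Given the history before a stage, the remaining edges come in random order, and their optimum is at most OPT. By Markov's inequality, a stage with $B\ge\mathrm{OPT}$ is abandoned with probability at most $1/4$. Let $B_0<2\,\mathrm{OPT}$ be the first such budget. The total expected cost is at most

$$10\Gamma\left(2B_0+\sum_{i\ge1}4^{-i}2^iB_0\right)\le60\,\Gamma\cdot\mathrm{OPT}.$$

This proves theorem 1.

We turn to theorem 2. Let $m=\lfloor n^2/(16C)\rfloor$, and present a uniformly random sequence of $m$ distinct pairs.

At any time the cost is at most $2m$, and each ring has at most $2C$ nodes. So at most $2Cm\le n^2/8$ pairs have both ends in a common ring. The next edge is uniform among at least $n^2/4$ pairs. With probability at least $1/2$, it therefore needs a new ADM.

Hence some graph with $m$ edges forces an expected cost of at least $m/2$ in random order. Every such graph has $\mathrm{OPT}\le4m/d$ (*cf* appendix A). This proves theorem 2.

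For corollary 1, the lower bound is theorem 2. The upper bound follows from (1) and from theorem 1 with $\lambda=\max\{8,(\ln n)^{\varepsilon/2}\}$.

## 3 Performance in an arbitrary order

Let $\rho(G)$ be the smallest integer such that $G$ has a design in which every node belongs to at most $\rho(G)$ rings.

**Theorem 3 :**
*There is a randomized online algorithm, with no bound on its running time, whose expected cost is*

$$O\!\left(n\,\rho(G)^9\ln^7n\right)$$

*for every capacity, every graph $G$ and every order fixed in advance. It need not know $\rho(G)$.* ∘

If no node is isolated, then $\mathrm{OPT}\ge n$, and the competitive ratio is $O(\rho(G)^9\ln^7n)$. A logarithmic factor is necessary even for $\rho(G)=1$ (*cf* appendix B).

Suppose first that we know an integer $\rho$ with $\rho(G)\le\rho\le2n$. To each input satisfying this bound, attach a design with at most $\rho$ rings per node, which we call the *hidden design*. There are finitely many inputs and deterministic algorithms. By von Neumann's minimax theorem, it suffices to fix any probability distribution on these inputs, and to give a deterministic algorithm with small expected cost.

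Let $k$ be a power of two with $2\le k<2n$. Let $M^k(u,v)$ be the number of rings of the hidden design that have at most $k$ nodes and contain both $u$ and $v$. The matrix $M^k$ is a sum of matrices $\mathbf 1_T\mathbf 1_T^{\top}$. It is thus positive semidefinite, and its entries lie in $[0,\rho]$.

Let $X^k_t$ be the conditional expectation of $M^k$ given the first $t$ demands, the list being padded with blanks up to length $n^2$. It has the same two properties, and it is a martingale in $t$.

We now fix $k$ and drop the index. Our aim is to keep every pair with $X_t(u,v)\ge1/2$ inside a template of at most $2k$ nodes. Opening new templates everywhere after each change of $X_t$ would be too expensive. We open them only at nodes that cover the large changes, and we attach these nodes to older templates.

**Snapshots.** Let $L=\lceil\log_2n\rceil$ and $\eta=1/(64\rho(L+1))$. Two matrices *differ* on a pair of distinct nodes if their entries there are more than $\eta$ apart. Let $\nu(X,Y)$ be the largest number of disjoint pairs on which $X$ and $Y$ differ.

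We keep matrices $Y_0,\dots,Y_L$ and node sets $S_0,\dots,S_L$. Initially every $Y_\ell$ is $X_0$, the set $S_L$ is $V$, and the other sets are empty. We then *serve* level $L$, as described below.

After seeing demand $t$, we look for the largest $\ell$ with $\nu(X_t,Y_\ell)\ge2^\ell$. If it exists, then $\ell<L$, and we *refresh* level $\ell$:

- set $Y_0=\dots=Y_\ell=X_t$, and empty $S_0,\dots,S_{\ell-1}$;
- let $S_\ell$ be the union of a largest family of disjoint pairs on which $X_t$ and $Y_{\ell+1}$ differ;
- serve level $\ell$.

The maximality of $\ell$ gives $|S_\ell|<2^{\ell+2}$. After each step, the following holds:

$$\begin{gathered}X_t\text{ and }Y_0\text{ differ on no pair;}\\ \text{for }i<L,\text{ every pair on which }Y_i\text{ and }Y_{i+1}\text{ differ meets }S_i.\end{gathered}\tag{4}$$

**Serving level $\ell$.** Let $R=1+\rho\lceil128\rho^2\ln n\rceil$. Choose a family $\mathcal G_\ell$ of non-empty subsets of $S_\ell$, each of at most $k$ nodes, such that:

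- it contains all singletons of $S_\ell$;
- every pair of $S_\ell$ with $Y_\ell(u,v)\ge1/(64\rho)$ lies in some member;
- every node lies in at most $R$ members.

Open each member as a template.

For $\ell\le j\le L$, let $U_j=S_j\setminus(S_\ell\cup\dots\cup S_{j-1})$. These sets partition $V$. For each $v\in S_\ell$ and each such $j$, let

$$N=\{u\in U_j\setminus\{v\}:\ Y_\ell(u,v)\ge1/4\}.$$

Choose a maximal subset $J\subseteq N$ whose distinct nodes satisfy $Y_\ell(u,u')<1/(32\rho)$. Then $v$ *joins* every member of $\mathcal G_j$ that meets $J$.

To join a member $Q$, the node $v$ is added to the latest template opened for $Q$. If this template has already received $|Q|$ additions, a new copy of $Q$ is opened first. Templates thus have at most $2k$ nodes.

**Lemma 4 :**
*The family $\mathcal G_\ell$ exists. The final sizes of all templates sum to $O(\rho^5\ln^2n)\cdot Z$, where $Z$ is the sum of $|S_\ell|$ over all servings.* ∘

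**proof :**
Draw $\lceil128\rho^2\ln n\rceil$ independent designs from the conditional distribution that defines $Y_\ell$. Take their rings of at most $k$ nodes, intersect the node sets with $S_\ell$, and add the singletons. Each node lies in at most $R$ of these sets.

Two nodes share at most $\rho$ rings in a design. So a pair with $Y_\ell(u,v)\ge1/(64\rho)$ is covered by one draw with probability at least $1/(64\rho^2)$. All draws miss it with probability at most $n^{-2}$. Hence some outcome is a suitable family.

Next we bound $|J|$. The Cauchy–Schwarz inequality for the positive semidefinite matrix $Y_\ell$ gives

$$\frac{|J|^2}{16}\le\Big(\sum_{u\in J}Y_\ell(u,v)\Big)^2\le Y_\ell(v,v)\sum_{u,u'\in J}Y_\ell(u,u')\le\rho\left(\rho|J|+\frac{|J|^2}{32\rho}\right).$$

So $|J|\le32\rho^2$. One serving therefore makes at most $32\rho^2R(L+1)|S_\ell|$ joins, and creates members of total size at most $R|S_\ell|$.

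If a member $Q$ is joined $z$ times, it has at most $1+z/|Q|$ templates, of total size at most $|Q|+2z$. The bound follows. □

**Lemma 5 :**
*After step $t$, every pair with $X_t(u,v)\ge1/2$ lies in a template.* ∘

**proof :**
Let $\ell$ be the lowest level such that $S_\ell$ meets the pair, and say $v\in S_\ell$. By (4),

$$Y_\ell(u,v)\ge\frac12-(\ell+1)\eta\ge\frac14.$$

Since $S_\ell$ is not empty, level $\ell$ was served when $Y_\ell$ was last set. No level $j\ge\ell$ has changed since. During that serving, $u$ belonged to the set $N$ associated with $v$ and with the index $j$ such that $u\in U_j$.

If $u\in J$, then $v$ joined the singleton $\{u\}$. Otherwise, by maximality, some $u'\in J$ satisfies $Y_\ell(u,u')\ge1/(32\rho)$. Neither $u$ nor $u'$ belongs to $S_\ell\cup\dots\cup S_{j-1}$, so (4) gives

$$Y_j(u,u')\ge\frac1{32\rho}-L\eta\ge\frac1{64\rho}.$$

A member of $\mathcal G_j$ thus contains both $u$ and $u'$, and $v$ joined it. □

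It remains to show that the martingale cannot change too often. For positive definite matrices, let

$$D(A\|A')=\operatorname{Tr}(A\ln A-A\ln A'-A+A').$$

We use the monotonicity of relative entropy [14] in the following form. If $(\varphi_i)$ is an orthonormal basis, $a_i=\varphi_i^\top A\varphi_i$ and $a'_i=\varphi_i^\top A'\varphi_i$, then

$$D(A\|A')\ge\sum_i\left(a_i\ln\frac{a_i}{a'_i}-a_i+a'_i\right)\ge\sum_i\frac{(a_i-a'_i)^2}{2\max\{a_i,a'_i\}}.\tag{5}$$

The second inequality is Taylor's formula.

**Lemma 6 :**
*We have $\mathbb E[Z]=O(n\rho^4\ln^4n)$.* ∘

**proof :**
Let $X,Y$ be two values of the martingale, and let $I$ be the identity matrix. Take $\nu(X,Y)$ disjoint pairs on which $X$ and $Y$ differ. The vectors $(\mathbf 1_u\pm\mathbf 1_v)/\sqrt2$, for these pairs $\{u,v\}$, extend to an orthonormal basis.

On these vectors, the quadratic form of $X+I$ takes the values

$$1+\tfrac12\big(X(u,u)+X(v,v)\big)\pm X(u,v)\le3\rho,$$

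and similarly for $Y+I$. For at least one of the two signs, the two forms are more than $\eta$ apart. By (5),

$$D(X+I\|Y+I)\ge\frac{\eta^2}{6\rho}\,\nu(X,Y).\tag{6}$$

Let $\Phi(X)=\operatorname{Tr}\big((X+I)\ln(X+I)\big)$. Our matrices have nonnegative eigenvalues whose sum is at most $\rho n$. Hence $0\le\Phi(X)\le2\rho n\ln(1+\rho n)$. Moreover,

$$D(X+I\|Y+I)=\Phi(X)-\Phi(Y)-\operatorname{Tr}\big((I+\ln(Y+I))(X-Y)\big).\tag{7}$$

Fix $\ell<L$. Let $\tau_0=0$, and let $\tau_i$ be the $i$-th time at which $Y_\ell$ is overwritten, or $n^2$ if there is none. These are bounded stopping times. So the last term of (7) has mean zero for $X=X_{\tau_i}$ and $Y=X_{\tau_{i-1}}$. The remaining terms telescope:

$$\sum_{i\ge1}\mathbb E\,D(X_{\tau_i}+I\|X_{\tau_{i-1}}+I)\le2\rho n\ln(1+\rho n).$$

All terms are nonnegative. By (6), a refresh of level $\ell$ contributes at least $2^\ell\eta^2/(6\rho)$ to this sum, and it contributes less than $2^{\ell+2}$ to $Z$. Adding up the levels and the initial serving,

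$$\mathbb E[Z]\le n+\frac{48L\rho^2n\ln(1+\rho n)}{\eta^2}.$$

□

We can now finish the proof of theorem 3. Run the above rule for every $k$. By lemmas 4 and 6, the expected total size of all templates is $O(n\rho^9\ln^7n)$.

When the $t$-th demand $e$ arrives, first update all the rules. Then let $k(e)$ be the smallest $k$ with $X^k_t(e)\ge1/2$. It exists, since $X_t^k(e)\ge1$ for $k\ge n$. By lemma 5, we can give $e$ to a template of at most $2k(e)$ nodes.

Let $T(e)$ be the node set of the ring of $e$ in the hidden design. Given the first $t$ demands, the probability that $|T(e)|\le k(e)/2$ is less than $1/2$. This follows from the minimality of $k(e)$, or from $|T(e)|\ge2$ if $k(e)=2$. The conditional expectation of $|T(e)|$ is therefore at least $k(e)/4$. By (2),

$$\mathbb E\sum_e\frac{2k(e)}C\le8\,\mathbb E\sum_e\frac{|T(e)|}C\le8\rho n.$$

Lemma 1 now gives the announced cost when $\rho$ is known.

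If it is unknown, start with $\rho=1$. Whenever the graph $G'$ seen so far has $\rho(G')>\rho$, double $\rho$ until $\rho(G')\le\rho$, and restart from the current edge. Removing edges cannot increase $\rho(\cdot)$. So each run receives an admissible input, which does not depend on our random choices, and the last guess is less than $2\rho(G)$. The bounds form a geometric series. This proves theorem 3.

## 4 Performance of polynomial algorithms

We now return to the offline problem, with $C$ part of the input. We use the planted form of the Dense versus Random conjecture, which originates in [3]. Lower bounds for low-degree polynomial tests support it [9]. Below, $\mathbb G(n,p)$ is the binomial random graph.

**Conjecture (planted dense subgraph) :**
*Fix $0<\beta<a<1$ and $0<\gamma<1/2$, and let $k=\lfloor n^\gamma\rfloor$. No randomized polynomial algorithm distinguishes the following two graphs with error probability tending to 0:*

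- *a graph $\mathbb G(n,n^{a-1})$;*
- *its union with an independent graph $\mathbb G(k,k^{\beta-1})$, placed on a uniformly random set of $k$ nodes.* ∘

**Theorem 4 :**
*Assume this conjecture, and let $0<\delta<1-\sqrt3/2\approx0.1339$. No randomized polynomial algorithm finds, for every graph and every capacity, a design of cost at most $n^\delta\,\mathrm{OPT}$ with probability at least $1/2$.* ∘

In *ring traffic grooming*, the nodes lie on a cycle. Each demand gets a wavelength and one of the two arcs joining its ends. Each link carries at most $C$ demands per wavelength, and the cost is again the number of ADMs.

**Corollary 2 :**
*Under the same conjecture, theorem 4 also holds for ring traffic grooming.* ∘

One planted subgraph hardly changes the optimum, since all the other edges must be paid for. We therefore add many more subgraphs of the same kind. A good design has to exploit almost all of them, and nothing marks the one that was given.

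Take $\gamma=a=(\sqrt3-1)/2$. Then $2a+2a^2=1$ and $a^2=1-\sqrt3/2>1/8$. Choose $\beta$ with $\delta/a<\beta<a$, and let

$$k=\lfloor n^a\rfloor,\qquad d=k^\beta,\qquad p=n^{a-1},\qquad C=\lceil kd\rceil.$$

For large $n$ we have

$$\frac{2Ck}n\le n^{-1/8},\qquad\frac{2Ckd}n\le1,\qquad2Cp\le1,\qquad n^\delta\ln n=o(d).\tag{8}$$

A *cluster* is a graph $\mathbb G(k,d/k)$ on a uniformly random set of $k$ nodes. Let $H_0=\mathbb G(n,p)$, and let $K_1,\dots,K_n$ be clusters with node sets $V_1,\dots,V_n$, all independent. We write $K[S]$ for the subgraph of $K$ induced by its nodes in $S$.

**Lemma 7 :**
*With probability $1-o(1)$, every set $S$ of $s\le2C$ nodes has the following properties, where $z_i=|S\cap V_i|$.*

1. *The graph $H_0[S]$ has at most $s(2+3\ln n)$ edges.*
2. *The sum of the $z_i$ over the indices with $z_i\ge16$ is at most $48s$.*
3. *The graphs $K_i[S]$ with $z_i<16$ have at most $105s(1+3\ln n)$ edges in total.* ∘

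**proof :**
There are at most $n^s$ sets of size $s\ge1$. So it suffices to show that each property fails for a fixed $S$ with probability $O(n^{-3s})$. In each case we apply Markov's inequality to an exponential moment.

For the first, the number $x$ of edges is binomial, with mean at most $s^2p\le s$. So $\mathbb E\exp(x)\le\exp(2s)$.

For the second, (8) gives $\Pr[z_i\ge z]\le(sk/n)^z\le n^{-z/8}$. Let $z'_i=z_i$ if $z_i\ge16$, and $z'_i=0$ otherwise. For large $n$,

$$\mathbb E\,n^{z'_i/16}\le1+\sum_{z\ge16}n^{-z/16}\le1+\frac2n.$$

By independence, $\mathbb E\,n^{\sum_iz'_i/16}\le\exp(2)$.

For the third, let $y_i$ be the number of edges of $K_i[S]$ if $z_i<16$, and $0$ otherwise. These variables are independent and lie in $[0,105]$. Their means sum to at most

$$n\,s^2\left(\frac kn\right)^2\frac dk=\frac{s^2kd}n\le s.$$

So $\mathbb E\exp(\sum_iy_i/105)\le\exp(s)$. □

Suppose now that the algorithm excluded by theorem 4 exists. By keeping the best of $n$ runs, we may assume that it succeeds with probability $1-o(1)$, and that it always returns a design.

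We are given a graph $H$, equal either to $H_0$ or to $H_0\cup K_1$. We draw $K_2,\dots,K_n$ ourselves, and run the algorithm on

$$G=H\cup K_2\cup\dots\cup K_n.$$

Call a graph *dense* if it has a non-empty subgraph of minimum degree at least $10\ln n$. This is tested by repeatedly deleting nodes of smaller degree. We answer "planted" if $H[S]$ is dense for the node set $S$ of some returned ring.

**Case 1:** $H=H_0$.

Every ring has at most $2C$ nodes. A dense $H[S]$ would give a set of $s\le2C$ nodes spanning at least $5s\ln n$ edges, against the first property of lemma 7. So we answer correctly with probability $1-o(1)$.

**Case 2:** $H=H_0\cup K_1$.

By Chernoff's bound, with probability $1-o(1)$ the graph $H_0$ has at most $nk$ edges, and every cluster has between $kd/4$ and $kd$ edges. Using one ring per cluster and one ring per remaining edge, we get $\mathrm{OPT}\le3nk$. So with probability $1-o(1)$ the returned design costs at most $3n^{1+\delta}k$, and the properties of lemma 7 hold.

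Say that cluster $i$ is *missed* if $K_i[S]$ is dense for no returned ring $S$. In that case $K_i[S]$ has at most $10z_i\ln n$ edges, for every returned ring $S$. By the second and third properties, the missed clusters have $O(|S|\ln n)$ edges inside $S$ in total, counted with multiplicity.

Every edge of every cluster lies inside some returned ring. Summing over the rings,

$$(\text{number of missed clusters})\cdot\frac{kd}4=O(n^{1+\delta}k\ln n).$$

By (8), the expected number of missed clusters is $o(n)$.

The algorithm sees only $G$, which is a symmetric function of the independent and identically distributed clusters $K_1,\dots,K_n$. All clusters thus have the same probability of being missed, and this probability is $o(1)$. When $K_1$ is not missed, we answer "planted".

The two cases contradict the conjecture. This proves theorem 4.

For corollary 2, place two copies $V'$ and $V''$ of $V$ on complementary arcs of a cycle. Replace each edge $uv$ by a single demand $u'v''$. Any $C$ demands fit on one wavelength, so the new optimum is at most $2\,\mathrm{OPT}$.

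Conversely, each route uses one of the two links between the arcs. A wavelength thus carries at most $2C$ demands, and it splits into two rings of $G$. A ratio $(2n)^\delta$ for the new instance therefore gives a ratio $4(2n)^\delta$ for $G$. Theorem 4 excludes this, with a slightly larger exponent.

## 5 Conclusion

For large capacities, the two resources used by the greedy algorithm have very different values. If demands come in random order, knowing them in advance saves at most a logarithmic factor. Under the planted dense subgraph conjecture, unlimited computation saves a polynomial factor. In particular, under that conjecture, no polynomial column generation method can come with a polylogarithmic guarantee on all instances.

Three questions remain open here.

- We do not know whether a polylogarithmic ratio is possible in arbitrary order on all graphs. Theorem 3 gives one only when $\rho(G)$ is polylogarithmic.
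- In random order, our bounds leave a gap of order $\ln\ln n$ when $C$ is a power of $n$ up to $n^{1/3}$. We prove no lower bound for larger capacities.
- Using the algorithm of [7] to choose the greedy rings gives a polynomial algorithm with ratio $O(n^{3-2\sqrt2+\varepsilon})$. Its exponent, about $0.172$, is larger than the one in theorem 4.

## A Cost of a graph with many edges

**Property 1 :**
*Let $n$, $C$ and $d$ be as in theorem 2. Every graph with $n$ nodes and $m=\lfloor n^2/(16C)\rfloor$ edges has $\mathrm{OPT}\le4m/d$.* ∘

**proof :**
We show that every graph on these nodes with at least $m/d$ edges contains a ring of cost at most $2/d$ per edge. Removing such rings as long as possible costs at most $2m/d$. Fewer than $m/d$ edges then remain, and they cost at most $2$ each.

The argument is a counting of Kővári–Sós–Turán type. The degrees sum to at least $n^2/(16Cd)$. So at least $n/(32Cd)$ nodes have degree at least $n/(32Cd)$. For each of them, choose $d$ disjoint sets of $h=\lceil n/(64Cd^2)\rceil$ neighbours.

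Let $g=\lfloor C/d^2\rfloor\ge C/(2d^2)$. Draw $d$ independent groups of $g$ uniform nodes, with replacement, and let $S$ be their union. Since $gh\le n$, the $i$-th group meets the $i$-th set of neighbours of a given node with probability

$$1-\left(1-\frac hn\right)^g\ge\frac{gh}{2n}\ge\frac1{256d^4}.$$

The expected number of nodes with at least $d$ neighbours in $S$ is therefore at least

$$\frac n{32Cd}\,(256d^4)^{-d}\ge n^{1-1/3-1/5-o(1)}\ge2gd.$$

For some $S$, we can thus choose $gd$ such nodes outside $S$, with $d$ edges to $S$ each. They form a ring with $gd^2\le C$ edges and at most $2gd$ nodes. □

## B A lower bound for disjoint cliques

**Property 2 :**
*Let $C=4^h$ with $h\ge1$, and let $n\ge8hC$ be a multiple of $2^h$. For every randomized online algorithm, some input with $\rho(G)=1$ and $\mathrm{OPT}=n$ has expected cost at least $hn/8$.* ∘

**proof :**
Start with $n$ groups of one node. In round $i=0,\dots,h-1$, pair the groups uniformly at random, present all edges between paired groups, and merge each pair. The final graph consists of disjoint cliques on $2^h$ nodes, and each fits in one ring.

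Round $i$ presents a $2^i$-regular graph with $2^in/2$ edges. A given pair of nodes belongs to it with probability at most $2^{i+1}/n$.

Suppose that the cost before this round is at most $hn$. Then at most $Chn$ pairs have both ends in a common ring. In expectation, at most $2^{i+1}Ch\le2^in/4$ of them are presented. Every other edge of the round has an end that receives a new ADM during the round. The round therefore costs at least $n/4$ in expectation.

If the final cost exceeds $hn$ with probability at least $1/2$, we are done. Otherwise each round starts with cost at most $hn$ with probability at least $1/2$, and the expected total is at least $hn/8$. □
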